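# Between Paths, Matchings and Trees: Tight Bounds for Private Graph Optimization from One Synthetic Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum-weight problems on a public $n$-vertex graph whose nonnegative edge weights are private under the $\ell_1$ neighboring relation. Aamand, Pagh and Retschmeier showed that adding Laplace noise and clipping at zero preserves all distances within $O(n/\varepsilon)$, whereas releasing a perfect matching or a spanning tree requires error $\Omega((n\log n)/\varepsilon)$. We ask where the logarithm comes from, and when it appears as one path grows into a matching or a tree.

For every problem whose solutions have at most $r$ edges, we show that one quantity determines the optimal private error, up to constant factors and an additive $O(r/\varepsilon)$. It is the worst-case amount by which the clipped graph underestimates the optimal *value*. A new decoder, using only that graph and an exact non-private solver, recovers a *solution* with this error. We then bound the quantity by examining only solutions that are exactly tied. On simple graphs this gives the tight worst-case errors

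- $\Theta(n\log(2k)/\varepsilon)$ for $k$ vertex-disjoint paths between two sets,
- $\Theta(n\sqrt k/\varepsilon)$ for $k\le n/4$ edge-disjoint $s$–$t$ paths, and
- $\Theta((n+k\log k)/\varepsilon)$ for undirected Steiner trees on $k$ terminals.

A single $\varepsilon$-DP release attains all three bounds, for all terminals at once. The lower bounds assume $\varepsilon\le1$ and hold under $(\varepsilon,\delta)$-DP, for $\delta\le\varepsilon r/|E|$ in general and $\delta\le\varepsilon/n$ for the three problems.

**Keywords and phrases** differential privacy, synthetic graphs, disjoint paths, Steiner trees

## 1 Introduction

Shortest paths, perfect matchings and spanning trees were the first optimization problems studied under *edge-weight differential privacy* [17]. In this model everyone knows the graph $G=(V,E)$, which has $n$ vertices and $m$ edges. The weights $w\in\mathbb R_{\ge0}^E$ are sensitive, and two weight vectors are neighbors when their $\ell_1$ distance is at most one. The *error* of a released solution is its true weight minus the optimum.

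Aamand, Pagh and Retschmeier [1] analyzed the $\varepsilon$-DP synthetic graph with weights
$$\tilde w_e=\max(0,\,w_e+X_e),\qquad X_e\sim\mathrm{Lap}(1/\varepsilon)\text{ independently}.$$
They proved that it preserves all distances within $O(n/\varepsilon)$. They also proved that matchings and spanning trees require error $\Omega((n\log n)/\varepsilon)$. Counting solutions does not explain the difference, since all three problems have $n^{\Theta(n)}$ solutions on a complete graph.

Classical problems lie between these extremes. One path becomes a bipartite perfect matching if we ask for $k$ vertex-disjoint paths and let $k$ grow to $n/2$. It becomes a spanning tree if we ask for a Steiner tree and let the number of terminals grow to $n$.

There is also a difference between preserving values and finding solutions. Give every edge of $K_n$ the weight $(\ln n)/(2\varepsilon)$. The edges with $\tilde w_e=0$ form a random graph of density $1/(2\sqrt n)$, which with high probability contains an $s$–$t$ path with $\Omega(n)$ edges. This is a shortest path of the synthetic graph, yet its error is $\Omega((n\log n)/\varepsilon)$.

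**Question:** Which property of a problem decides whether privacy costs a logarithmic factor per edge? If the synthetic graph preserves optimal values, can equally good solutions be recovered from it?

### 1.1 Our contributions

A *problem* is a family $\mathcal F$ of feasible edge sets, which we take to be inclusion-minimal. Let $r$ be the size of its largest member, and let $\mathrm{opt}(w)=\min_{S\in\mathcal F}w(S)$. The *bias* of $\mathcal F$ is
$$\Lambda=\sup_{w\ge0}\big(\mathrm{opt}(w)-\mathbb E\,\mathrm{opt}(\tilde w)\big),\qquad\text{where $\tilde w$ is generated with }\varepsilon=1 .$$
We write $\mathrm{err}_{\varepsilon,\delta}(\mathcal F)$ for the infimum, over $(\varepsilon,\delta)$-DP mechanisms, of the worst-case expected error.

**From values to solutions.** The bias governs the error of every problem on every topology.

► **Theorem 1 (Characterization).** *For every problem $\mathcal F$ and every $\varepsilon>0$, Algorithm 1 turns $\tilde w$ into a solution with expected error at most $(2\Lambda+20r)/\varepsilon$. It runs in polynomial time given an exact solver for nonnegative weights. Conversely, if $\varepsilon\le1$ and $\delta\le\varepsilon r/m$, then*
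$$\mathrm{err}_{\varepsilon,\delta}(\mathcal F)\ge\frac{\Lambda-46r}{2\varepsilon}.$$
*In this range the expected error of Algorithm 1 is therefore at most $4\,\mathrm{err}_{\varepsilon,\delta}(\mathcal F)+112\,r/\varepsilon$.*

Thus $\tilde w$ can be published before the problem is chosen, and it still competes with every mechanism designed for that problem. The decoder re-solves the problem under additional noise and records how often each edge is used. It then finds the cheapest mixture of solutions that uses no edge much more often than that. Some such step is needed: for some problems, returning an optimum of $\tilde w$ loses an unbounded factor under every tie-breaking rule (Proposition 8).

**Only ties matter.** To bound $\Lambda$, it suffices to encode the edges of the solutions that are *exactly optimal* for one strictly positive weight vector (Lemma 7). This explains the logarithm. All spanning trees can be tied, and so can all perfect matchings. Tied shortest paths must run forward in a common order of the vertices.

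**Tight bounds between the extremes.** We use this criterion to settle the intermediate problems in Table 1.

| Problem | Range of $k$ | General bound [12, 17] | Theorem 2 |
|---|---|---|---|
| $k$ vertex-disjoint paths between two disjoint $k$-sets, in any pairing | $1\le k\le n/2$ | $O(n\log n)$ | $\Theta(n\log 2k)$ |
| $k$ edge-disjoint $s$–$t$ paths | $1\le k\le n/4$ | $O(n\sqrt k\log n)$ | $\Theta(n\sqrt k)$ |
| Steiner tree on $k$ terminals | $2\le k\le n$ | $O(n\log n)$ | $\Theta(n+k\log k)$ |

■ **Table 1** Worst-case error on simple $n$-vertex graphs, in units of $1/\varepsilon$. Graphs may be directed or undirected in the first two rows, and are undirected in the third.

► **Theorem 2 (Tight bounds).** *Let $G$ be a simple graph with nonnegative weights. From one release of $\tilde w$, solutions can be computed that, with probability at least $1-\mathrm e^{-n}$, meet the upper bounds in the last column of Table 1 for all feasible choices of $k$ and of the terminals simultaneously. The optimal values under $\tilde w$ are accurate within the same bounds.*

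*Conversely, let $\varepsilon\le1$, $\delta\le\varepsilon/n$, and let $n$ be sufficiently large. For each row and each $k$ in its range, there is an $n$-vertex instance on which every $(\varepsilon,\delta)$-DP mechanism has worst-case expected error at least of the stated order.*

The logarithm appears at very different speeds in the two directions. Already $n^{0.01}$ vertex-disjoint paths cost as much as a perfect matching, up to a constant factor. A Steiner tree on $n/\log n$ terminals costs only as much as one path. Decoding takes polynomial time for disjoint paths, and time $3^k\,\mathrm{poly}(n)$ for Steiner trees using the solver of [4].

**Organization.** Section 2 lists open problems. Appendix A fixes notation, and Appendix B contains the proofs. We close with a discussion of previous work.

## 2 Conclusion and Open Problems

For nonnegative weights under the $\ell_1$ relation, the clipped Laplace graph is an optimal release for every problem, up to constant factors and $O(r/\varepsilon)$, in the parameter range of Theorem 1.

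The additive term cannot simply be dropped. For paths between opposite vertices of a $2r$-cycle, comparing two noisy totals gives error $O(1/\varepsilon)$, while large equal weights give $\Lambda=\Omega(\sqrt r)$. What characterizes the problems with error far below $r/\varepsilon$?

Our Steiner tree argument uses symmetric distances and a connected solution. Does the same bound hold for directed Steiner trees or for Steiner forests? Finally, the decoder needs an exact solver. Can an approximation algorithm take its place without a loss in the approximation ratio?

## A Preliminaries

For a vector $y$ we write $y(S)=\sum_{e\in S}y_e$. The operations $y^+=\max(y,0)$, $y^-=\max(-y,0)$ and $|y|$ act coordinatewise, as do inequalities. A problem $\mathcal F$ is a nonempty family of nonempty subsets of $E$, none containing another. Since weights are nonnegative, discarding non-minimal solutions loses nothing. Let $\mathcal P$ be the convex hull of the indicator vectors $\mathbf 1_S$ for $S\in\mathcal F$. Running times ignore the finite precision of the noise.

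Letting all weights be equal and tend to infinity shows that $\Lambda\ge0$. For $w\ge0$ and $X\sim\mathrm{Lap}(\sigma)^E$ we have
$$\mathrm{opt}(w)-\sigma\Lambda\ \le\ \mathbb E\,\mathrm{opt}\big((w+X)^+\big)\ \le\ \mathrm{opt}(w)+\sigma r/2. \tag{1}$$
The left inequality is the definition of $\Lambda$ after rescaling, so its constant is best possible. The right one follows by evaluating $(w+X)^+\le w+X^+$ on an optimal solution for $w$.

**Differential privacy.**

► **Definition 3 ([6, 17]).** *A mechanism $\mathcal M$ on $\mathbb R^E_{\ge0}$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(w)\in Y]\le \mathrm e^\varepsilon\Pr[\mathcal M(w')\in Y]+\delta$ for every event $Y$ whenever $\|w-w'\|_1\le1$. It is $\varepsilon$-DP if this holds with $\delta=0$.*

Releasing $\tilde w$, and anything computed from it, is $\varepsilon$-DP [6]. Put $\eta=\delta/(\mathrm e^\varepsilon-1)\le\delta/\varepsilon$. Adding $\eta$ to both sides of the definition and iterating gives, for all $w,w'\ge0$,
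$$\Pr[\mathcal M(w)\in Y]+\eta\le \mathrm e^{\varepsilon\lceil\|w-w'\|_1\rceil}\big(\Pr[\mathcal M(w')\in Y]+\eta\big). \tag{2}$$

## B Results

**Selected noise lemma.** We first show that an algorithm which looks through additional noise cannot seek out the edges where the original noise is large. This is a form of the principle that privacy prevents overfitting [5].

Call a randomized map $\mathcal A:\mathbb R^E\to\mathcal F$ *$\sigma$-smooth* if, for all $y,y',S$,
$$\Pr[\mathcal A(y)=S]\le \mathrm e^{\|y-y'\|_1/(2\sigma)}\Pr[\mathcal A(y')=S].$$
Any map that accesses $y$ only through $y^++Z$, for one fresh $Z\sim\mathrm{Lap}(2\sigma)^E$, is $\sigma$-smooth.

► **Lemma 4.** *Let $\mathcal A$ be $\sigma$-smooth, let $X\sim\mathrm{Lap}(\sigma)^E$, and put $D=\sum_{e\in\mathcal A(w+X)}|X_e|$. Then $\mathbb E D\le8\sigma r$, and $\Pr[D>\sigma(8r+4\tau)]\le \mathrm e^{-\tau}$ for all $\tau\ge0$.*

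**Proof.** Fix $S\in\mathcal F$. Let $X^0$ be $X$ with the coordinates in $S$ set to zero, and let $a=\Pr[\mathcal A(w+X^0)=S]$. The variable $T=\sum_{e\in S}|X_e|/\sigma$ is a sum of $|S|$ independent standard exponentials and is independent of $X^0$. By smoothness,
$$\mathbb E\big[\mathrm e^{T/4}\,\mathbf 1\{\mathcal A(w+X)=S\}\big]\le a\,\mathbb E\,\mathrm e^{3T/4}=a\,4^{|S|},$$
$$\Pr[\mathcal A(w+X)=S]\ge a\,\mathbb E\,\mathrm e^{-T/2}=a\,(2/3)^{|S|}.$$
The first quantity is thus at most $6^r$ times the second. Summing over $S$ gives $\mathbb E\,\mathrm e^{D/(4\sigma)}\le6^r\le\mathrm e^{2r}$. Jensen's and Markov's inequalities give the two claims. ◀

### B.1 Private Solutions for Arbitrary Problems

We run the following decoder with $u=\tilde w$ and $\sigma=1/\varepsilon$. The solver may break ties by any fixed rule.

■ **Algorithm 1** $\mathrm{Decode}(u,\sigma)$

1. Let $N=\lceil24m\ln(2m)\rceil$. For $i=1,\dots,N$, draw $Z^i\sim\mathrm{Lap}(2\sigma)^E$ and compute an optimal solution $S_i$ for $(u+Z^i)^+$.
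2. Give each edge the cap $\kappa_e=\frac2N|\{i:e\in S_i\}|+\frac1m$.
3. Find $x$ minimizing $\langle u,x\rangle$ subject to $x\in\mathcal P$ and $x\le\kappa$.
4. Return a random $S\in\mathcal F$ with $\mathbb E\,\mathbf 1_S=x$.

Step 3 is feasible because the average of the $\mathbf 1_{S_i}$ satisfies the caps. The solutions $S_i$ may all be poor. The key fact is that their edges can be recombined into good solutions.

► **Lemma 5 (Recombination).** *Fix $u\ge0$ and let $p=\mathbb E\,\mathbf 1_{S_1}$. Some $x\in\mathcal P$ with $x\le p$ satisfies $\langle u,x\rangle\le\mathrm{opt}(u)+\sigma(2\Lambda+r)$.*

**Proof.** Since $p\in\mathcal P$, the constraints are feasible, and linear programming duality gives
$$\min\{\langle u,x\rangle: x\in\mathcal P,\ x\le p\}=\max_{\lambda\ge0}\big(\mathrm{opt}(u+\lambda)-\langle\lambda,p\rangle\big).$$
Fix $\lambda\ge0$. We apply (1) at scale $2\sigma$, and evaluate $(u+\lambda+Z^1)^+\le(u+Z^1)^++\lambda$ on $S_1$:
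$$\begin{aligned}\mathrm{opt}(u+\lambda)-2\sigma\Lambda&\le\mathbb E\,\mathrm{opt}\big((u+\lambda+Z^1)^+\big)\\&\le\mathbb E\,\mathrm{opt}\big((u+Z^1)^+\big)+\mathbb E\,\lambda(S_1)\\&\le\mathrm{opt}(u)+\sigma r+\langle\lambda,p\rangle .\end{aligned}$$
Hence the maximum is at most $\mathrm{opt}(u)+\sigma(2\Lambda+r)$. ◀

**Proof of Theorem 1.** *Upper bound.* Let $u=(w+X)^+$ with $X\sim\mathrm{Lap}(\sigma)^E$, and first condition on $u$.

The inequality $\kappa_e\ge p_e$ is automatic when $p_e\le1/m$. Otherwise, by the Chernoff bound, it fails with probability at most $\mathrm e^{-Np_e/8}\le(2m)^{-3}$. So the point from Lemma 5 is feasible in Step 3 except with probability $1/(8m^2)$.

To handle failure, note that $u-(Z^i)^-\le(u+Z^i)^+\le u+(Z^i)^+$ implies $u(S_i)\le\mathrm{opt}(u)+\|Z^i\|_1$. Hence $\langle u,x\rangle-\mathrm{opt}(u)$ never exceeds $\frac1N\sum_i\|Z^i\|_1$, whose second moment is at most $8m^2\sigma^2$. By Cauchy–Schwarz, failure contributes at most $\sigma$ to the expectation. Therefore
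$$\mathbb E[\langle u,x\rangle\mid u]\le\mathrm{opt}(u)+\sigma(2\Lambda+r+1).$$

Each $S_i$ is the output of a $\sigma$-smooth map on $w+X$, so Lemma 4 gives $\mathbb E\langle|X|,\kappa\rangle\le16\sigma r+\sigma$. Using $w\le u+|X|$, $x\le\kappa$ and (1), we obtain
$$\mathbb E\,w(S)\le\mathbb E\langle u,x\rangle+\mathbb E\langle|X|,\kappa\rangle\le\mathrm{opt}(w)+\sigma(2\Lambda+17.5r+2).$$
As $r\ge1$, the expected error is at most $\sigma(2\Lambda+20r)$.

*Running time.* The solver is a linear optimization oracle for $\mathcal P+\mathbb R_{\ge0}^E$. By the equivalence of optimization and separation [10, Chapter 6], we can optimize over this polyhedron under the extra constraints $x\le\kappa$ in polynomial time. We can also write the result as a convex combination of vertices plus a nonnegative vector. Dropping that vector implements Steps 3 and 4.

*Lower bound.* Let $\mathcal M$ be $(\varepsilon,\delta)$-DP, set $\sigma=1/(2\varepsilon)$, and fix $w\ge0$. We run $\mathcal M$ on the random input $W=(w+X)^+$, where $X\sim\mathrm{Lap}(\sigma)^E$.

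For an edge $e$, let $\phi(z)=\Pr[e\in\mathcal M(W)\mid X_e=z]+\eta$. By (2) and $\varepsilon\le1$, the values $\phi(z)$ and $\phi(0)$ are within a factor $\mathrm e^{1+|z|/(2\sigma)}$ of each other. Direct integration gives $\mathbb E[X_e^-\mathrm e^{|X_e|/(2\sigma)}]=2\sigma$ and $\mathbb E\,\mathrm e^{-|X_e|/(2\sigma)}=2/3$. Thus
$$\mathbb E[X_e^-\phi(X_e)]\le2\mathrm e\,\sigma\,\phi(0)\le3\mathrm e^2\sigma\,\mathbb E\,\phi(X_e)\le23\sigma\big(\Pr[e\in\mathcal M(W)]+\eta\big).$$
Summing over $e$ and using $m\eta\le r$ yields $\mathbb E\sum_{e\in\mathcal M(W)}X_e^-\le46\sigma r$.

Since $W\ge w-X^-$, the expected error of $\mathcal M$ on $W$ is at least $\mathrm{opt}(w)-\mathbb E\,\mathrm{opt}(W)-46\sigma r$. The supremum of this expression over $w$ is $\sigma(\Lambda-46r)$. ◀

The same release also gives exponentially small failure probability.

► **Corollary 6.** *For each integer $\tau\ge1$, using $\tilde w$ and $\tau$ calls to Algorithm 1, one can compute $S\in\mathcal F$ such that, with probability at least $1-2\mathrm e^{-\tau}$, both $w(S)-\mathrm{opt}(w)$ and $|\mathrm{opt}(\tilde w)-\mathrm{opt}(w)|$ are $O((\Lambda+r+\tau)/\varepsilon)$.*

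**Proof.** Let $\sigma=1/\varepsilon$. Run $\mathrm{Decode}((\tilde w+Z)^+,2\sigma)$ independently $\tau$ times, each time with a fresh $Z\sim\mathrm{Lap}(2\sigma)^E$. Let $S$ be the output of least $\tilde w$-weight. Apply Theorem 1 with $\tilde w$ as the true weights. By Markov's inequality, except with probability $3^{-\tau}$,
$$\tilde w(S)\le\mathrm{opt}(\tilde w)+6\sigma(2\Lambda+20r).$$

Each run is a $\sigma$-smooth map of $w+X$, and so is the constant map returning an optimum for $w$. By Lemma 4, each of these $\tau+1$ solutions carries total absolute noise at most $8\sigma(r+\tau)$, except with probability $(\tau+1)\mathrm e^{-2\tau}\le\mathrm e^{-\tau}$. When neither failure occurs,
$$\mathrm{opt}(w)\le w(S)\le\mathrm{opt}(\tilde w)+O(\sigma(\Lambda+r+\tau)),\qquad\mathrm{opt}(\tilde w)\le\mathrm{opt}(w)+8\sigma(r+\tau).$$
Both claims follow. ◀

### B.2 Bounding the Bias by Ties

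A *code* is a vector $q\in(0,1]^E$. The *cost* of a solution $S$ under $q$ is
$$\sum_{e\in E}q_e+\sum_{e\in S}\ln(1/q_e).$$

► **Lemma 7 (Ties).** *Suppose that for every strictly positive $u\in\mathbb R^E$ there is a code under which all $u$-optimal solutions cost at most $h$. Then $r\le h$ and $\Lambda\le h$.*

**Proof.** Each $S\in\mathcal F$ is optimal for the weights that equal $1$ on $S$ and $m+1$ elsewhere. Since $q_e+\ln(1/q_e)\ge1$, we get $|S|\le h$.

Now fix $w\ge0$ and $\gamma>0$. For $x\in\mathcal P$ and $0\le\theta\le w$, define
$$\Phi(x,\theta)=\langle w+\gamma\mathbf 1-\theta,\,x\rangle-\sum_e\big(\mathrm e^{-\theta_e}-\mathrm e^{-w_e}\big).$$
This function is continuous, affine in $x$ and concave in $\theta$, and both domains are compact and convex. By the minimax theorem there is a saddle point, meaning that $\Phi(x^*,\theta)\le\Phi(x^*,\theta^*)\le\Phi(x,\theta^*)$ for all $x$ and $\theta$.

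The vector $u=w+\gamma\mathbf 1-\theta^*$ is strictly positive, and $x^*$ minimizes $\langle u,\cdot\rangle$. So $x^*$ is a mixture of $u$-optimal solutions. Take the code $q$ for $u$, and set $\theta_e=\min(w_e,\ln(1/q_e))$. Then $\mathrm e^{-\theta_e}-\mathrm e^{-w_e}\le q_e$, and hence
$$\Phi(x^*,\theta^*)\ge\Phi(x^*,\theta)\ge\langle w,x^*\rangle-\sum_e x_e^*\ln(1/q_e)-\sum_eq_e\ge\mathrm{opt}(w)-h.$$

Let $X\sim\mathrm{Lap}(1)^E$ and $Y_e=(\min(X_e^-,w_e)-\theta^*_e)^+$. Then $(w+X)^+\ge w-\theta^*-Y$ and $\mathbb EY_e=\frac12(\mathrm e^{-\theta_e^*}-\mathrm e^{-w_e})$. Therefore
$$\mathbb E\,\mathrm{opt}\big((w+X)^+\big)\ge\mathrm{opt}(u)-\gamma r-\sum_e\mathbb EY_e\ge\Phi(x^*,\theta^*)-\gamma r .$$
Combine the last two displays and let $\gamma\to0$. ◀

As a first application, we show that the decoder cannot be replaced by a single call to the solver on $\tilde w$.

► **Proposition 8.** *For all large $r$ there is a problem with $\Lambda=O(r\log\log r)$ and weights for which, with probability $1-o(1)$, every optimum of $\tilde w$ has error $\Omega((r\log r)/\varepsilon)$.*

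**Proof.** Arrange $E$ in $r$ rows of $r$ edges, and let $j=\lceil12\ln r\rceil$. A solution is either a transversal, with one edge from each row, or a set of $j$ edges from a single row.

Given $u>0$, put $q_e=1/j$ on $j$ lightest edges of each row and $q_e=1/r$ elsewhere. If an optimal transversal $S$ uses an edge $e$ of the second kind, then $u(S)\le j\,u_e$. So $S$ has at most $j$ such edges. Every optimal solution thus costs at most $2r+r\ln j+j\ln r$, and Lemma 7 bounds $\Lambda$.

Now give every edge the weight $\omega=\varepsilon^{-1}\ln(r/(4\ln r))$. The number of zeros of $\tilde w$ in a row is binomial with mean $2\ln r$. It is $0$ with probability at most $r^{-2}$, and at least $j$ with probability at most $2^{-j}$. Hence, with probability $1-o(1)$, some transversal has synthetic weight zero and no other type of solution does. Every transversal has error $(r-j)\omega$. ◀

### B.3 Private Disjoint Paths

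► **Lemma 9.** *In a simple directed or undirected graph, $\Lambda$ and $r$ are at most $2n\ln k+6n$ for $k$ vertex-disjoint paths between two sets. They are at most $3n\sqrt k$ for $k$ edge-disjoint $s$–$t$ paths.*

**Proof.** Fix $u>0$. Both problems are minimum-cost flow problems, with unit capacities on vertices or on arcs, respectively. An undirected edge becomes two opposite arcs.

A minimum-cost flow, fractional or not, has no directed cycle in its support, since reducing the flow along a cycle lowers the cost. Together with integrality, this shows that the minimum cost equals $\mathrm{opt}(u)$.

Orient each $u$-optimal solution along its paths. The average of these flows also has minimum cost, so their union is acyclic. Number the vertices in a topological order of this union, and let $\mathrm{span}(e)=|i-j|$ for an edge between vertices $i$ and $j$. At most $2n$ edges of $G$ have any given span. Each path of an optimal solution $S$ only moves forward, so
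$$\sum_{e\in S}\mathrm{span}(e)\le kn.$$

For vertex-disjoint paths, take $q_e=\mathrm{span}(e)^{-2}$. Then $\sum_eq_e\le4n$. Using $|S|\le n$ and $\ln z\le\ln k+z/k$, we get $\sum_{e\in S}\ln(1/q_e)\le2n\ln k+2n$.

For edge-disjoint paths, take $q_e=\exp(-\mathrm{span}(e)/\sqrt k)$. Then $\sum_eq_e\le2n\sqrt k$ and $\sum_{e\in S}\ln(1/q_e)\le n\sqrt k$.

Lemma 7 completes both cases. ◀

### B.4 Private Steiner Trees

► **Lemma 10.** *For Steiner trees on $k$ terminals in a simple undirected graph, $\Lambda$ and $r$ are at most $164n+144k\ln n=O(n+k\log k)$.*

Tied Steiner trees may branch at different vertices, so no common order is available. Instead, we show that the unbranched paths of an optimal tree own disjoint regions. We then construct one code that charges each shortest path for the size of its region.

We may assume that $G$ is connected, since components without terminals are irrelevant. Fix $u>0$, let $d$ be its shortest-path metric, and let $B(v,\ell)$ be the closed ball of radius $\ell$ around $v$. Define the *lune* of two vertices by
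$$U(c,c')=\Big\{y:\ d(y,c)+\tfrac12d(y,c')<d(c,c')\ \text{ and }\ d(y,c')+\tfrac12d(y,c)<d(c,c')\Big\}.$$

Cut a $u$-optimal tree at its terminals and at its vertices of degree at least three. All leaves are terminals, so this gives fewer than $2k$ paths, which we call *segments*. By optimality, each segment is a shortest path. Its lune is the lune of its two ends.

▷ **Claim 11 (Disjoint lunes).** Distinct segments of an optimal tree have disjoint lunes.

**Proof.** Suppose that $y$ lies in the lunes of two segments. Deleting their edges and inner vertices leaves three subtrees, which together contain all terminals. The middle subtree contains one end of each segment, say $c_1$ and $c_2$, possibly equal. The other ends $c_1'$ and $c_2'$ lie in the other two subtrees.

Join $y$ by shortest paths to $c'_1$, to $c'_2$, and to the nearer of $c_1$ and $c_2$. This reconnects the terminals using weight at most
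$$\sum_{i=1,2}\big(d(y,c_i')+\tfrac12d(y,c_i)\big)<d(c_1,c_1')+d(c_2,c_2').$$
The right side is the deleted weight, which contradicts optimality. ◀

▷ **Claim 12 (One code for all shortest paths).** There is a code $q$ with $\sum_eq_e\le12n$ such that every shortest path $P$, with ends $c$ and $c'$, satisfies
$$\sum_{e\in P}\ln(1/q_e)\le152\,|U(c,c')|+72\ln n .$$

**Proof.** *The code.* We combine two ways of describing an edge $ab$. Write $\ell=d(a,b)$.

The first description names one endpoint by its distance rank from the other. Let $\rho(ab)=\min(|B(a,\ell)|,|B(b,\ell)|)$. For fixed $a$ we have $\sum_{b\ne a}|B(a,d(a,b))|^{-2}\le\sum_{i\ge2}i^{-2}\le1$. Hence $\sum_e\rho(e)^{-2}\le n$.

The second description uses an anchor vertex $z$ to indicate a direction. Define
$$f_{b,z}(y)=d(b,y)+\tfrac12d(y,z),\qquad\mathrm{rk}_{b,z}(a)=|\{y:f_{b,z}(y)\le f_{b,z}(a)\}|.$$
The *scale* of $a$ as seen from $b$ is the integer $j$ with $3^j\le\ell<3^{j+1}$. Let $\psi(b,a)$ be the average of $\mathrm{rk}_{b,z}(a)^{-4}$ over $z\in B(b,3^{j+3})$.

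To bound the sum of $\psi$, fix $b$. For any $z$, every $y\in B(b,\ell/3)$ is counted in $\mathrm{rk}_{b,z}(a)$, because
$$f_{b,z}(y)\le\tfrac32d(b,y)+\tfrac12d(b,z)\le\tfrac12\ell+\tfrac12\big(\ell+d(a,z)\big)=f_{b,z}(a).$$
Suppose that $a$ has the $i$-th smallest scale occurring among the vertices other than $b$. Then $B(b,\ell/3)$ contains $b$ and all vertices of the first $i-2$ scales. So $\mathrm{rk}_{b,z}(a)\ge\max(1,i-1)\ge i/2$.

For each $z$ we also have $\sum_a\mathrm{rk}_{b,z}(a)^{-2}\le\pi^2/6$. All vertices of one scale use the same anchors, so the $i$-th scale contributes at most $(4/i^2)(\pi^2/6)$ to $\sum_a\psi(b,a)$. In total, $\sum_a\psi(b,a)\le4(\pi^2/6)^2<11$.

We set
$$q_{ab}=\max\{\rho(ab)^{-2},\ \psi(a,b),\ \psi(b,a)\}\in[n^{-2},1].$$
Then $\sum_eq_e\le12n$.

*Three kinds of edges.* Fix $P$, and write $L=d(c,c')$ and $U=U(c,c')$. Call an edge of $P$ *exceptional* if it is the first edge, the last edge, or longer than $L/16$. There are at most 18 of these, and they contribute at most $36\ln n$.

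For any other edge, let $\ell$ be its length and $\alpha>0$ its distance from the nearer end of $P$. Call it *short* if $\ell<\alpha/3$, and *long* otherwise.

*Short edges.* Let $v$ be an endpoint of a short edge, and let $y\in B(v,\ell)$. Then
$$d(y,c)+\tfrac12d(y,c')\le L-\tfrac12d(v,c')+\tfrac32\ell<L,$$
and the same holds with $c$ and $c'$ exchanged. So both balls in the definition of $\rho$ lie in $U$.

Map each vertex $y$ to the real number $d(c,y)$. The edges of $P$ become consecutive intervals of their own lengths. Fix a real $\xi\in[1,|U|]$, and list the short edges with $\rho\ge\xi$ in path order as $e_1,\dots,e_p$. Let $J_i$ be the smallest closed interval containing the intervals of $e_i$ and $e_{i+1}$.

Take the shorter of these two edges, say of length $\ell$, and let $v$ be its endpoint facing the other edge. The ball $B(v,\ell)$ is mapped into $J_i$, so $J_i$ receives at least $\xi$ vertices of $U$. Each real number lies in at most three of the $J_i$. Hence $(p-1)\xi\le3|U|$, which gives $p\le4|U|/\xi$. It follows that
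$$\sum_{e\text{ short}}\ln(1/q_e)\le2\sum_{e\text{ short}}\ln\rho(e)\le2\int_1^\infty\frac{4|U|}{\xi}\,\frac{d\xi}{\xi}=8|U|.$$

*Long edges.* List the long edges whose nearer end is $c$ as $a_1b_1,a_2b_2,\dots$, moving away from $c$. Put $\alpha_i=d(c,a_i)$ and $\beta_i=d(c,b_i)=\alpha_i+\ell_i$. Then
$$\tfrac43\alpha_i\le\beta_i\le4\ell_i\le L/4,\qquad\beta_i\le\alpha_{i+1}.$$
The anchors for $\psi(b_i,a_i)$ form a ball around $b_i$ of radius between $9\ell_i$ and $27\ell_i$. This ball contains $B(c,\alpha_i/4)$ and is contained in $B(c,28\beta_i)$.

For an anchor $z\in B(c,\alpha_i/4)$, the functions $f_{b_i,z}$ and $f_{b_i,c}$ differ by at most $\alpha_i/8$. Moreover, $f_{b_i,c}(a_i)=\beta_i-\alpha_i/2$. So every vertex counted in $\mathrm{rk}_{b_i,z}(a_i)$ lies in
$$W_i=\{y:\ d(b_i,y)+\tfrac12d(y,c)\le\beta_i-\alpha_i/4\}.$$
Keeping only these anchors in the average gives
$$\ln(1/q_{a_ib_i})\le\ln\frac{|B(c,28\beta_i)|}{|B(c,\alpha_i/4)|}+4\ln|W_i|. \tag{3}$$

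Let $y\in W_i$. Since $d(b_i,y)\ge\max(0,\beta_i-d(y,c))$, we have
$$\alpha_i/2\le d(y,c)\le2\beta_i. \tag{4}$$
From $d(y,c')\le d(y,b_i)+L-\beta_i$ we get $d(y,c')+\frac12d(y,c)<L$. This in turn gives $d(y,c)+\frac12d(y,c')<2\beta_i+L/2\le L$. Thus $W_i\subseteq U$.

Finally, $\alpha_{i+18}\ge(4/3)^{17}\beta_i>112\beta_i$. Restrict $i$ to one residue class modulo 18. The first terms in (3) then telescope to at most $\ln n$. The sets $W_i$ are disjoint by (4), so the second terms sum to at most $4|U|$. Over the 18 classes and both ends of $P$, long edges contribute at most $36\ln n+144|U|$.

Adding the contributions of the three kinds of edges proves the claim. ◀

**Proof of Lemma 10.** The code in Claim 12 depends only on $u$. Sum its bound over the fewer than $2k$ segments of any $u$-optimal tree. By Claim 11, the tree costs at most $12n+152n+144k\ln n$. Now apply Lemma 7, and note that $k\ln n\le k\ln k+n$. ◀

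### B.5 Matching Lower Bounds

The lower bound of Theorem 1 loses $O(r/\varepsilon)$, so we treat Table 1 directly. We adapt the reconstruction arguments of [1, 12, 17], which hide a solution of weight zero.

A *block of order $g$* is one of two things:

- a set of $g$ edges, in which we plant one uniformly random edge;
- a copy of $K_{g,g}$, in which we plant a uniformly random perfect matching.

► **Lemma 13.** *Let $F\subseteq E$ be an edge-disjoint union of blocks of order $g\ge16$, and let $N=|F|/g$. Suppose that every solution has at least $N$ edges in $F$, and that every planting together with $E\setminus F$ contains a solution. If $\varepsilon\le1$ and $\delta\le\varepsilon/g$, then $\mathrm{err}_{\varepsilon,\delta}(\mathcal F)\ge N\ln g/(32\varepsilon)$.*

**Proof.** Plant independently in all blocks, and let $Q\subseteq F$ be the set of planted edges. Give $F\setminus Q$ the weight
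$$R=\tfrac14\big\lfloor\ln(g/4)/\varepsilon\big\rfloor\ge\frac{\ln g}{16\varepsilon},$$
and give all other edges weight zero. The optimum is zero. Let $S$ be the output of an $(\varepsilon,\delta)$-DP mechanism.

Fix $e\in F$. We can force $e$ into $Q$ by replacing one edge, or by swapping two partners in a matching. This changes at most four weights, and it turns the distribution of $Q$ into its distribution conditioned on $e\in Q$. As $\eta\le1/g$, inequality (2) gives
$$\Pr[e\in S\mid e\in Q]\le\tfrac g4\big(\Pr[e\in S]+\tfrac1g\big).$$
Multiplying by $\Pr[e\in Q]=1/g$ and summing over $F$, we get
$$\mathbb E|S\cap Q|\le\tfrac14\mathbb E|S\cap F|+\tfrac14N\le\tfrac12\mathbb E|S\cap F|.$$
Hence $\mathbb E\,w(S)\ge RN/2$. ◀

**Proof of Theorem 2.** For the upper bounds, combine Lemmas 9 and 10 with Corollary 6 for $\tau=5n$. Then take a union bound over the at most $3^n+n^3+2^n$ instances.

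For the lower bounds we apply Lemma 13 with $g\le n$. Unused vertices are attached as leaves. In the directed case, all edges point from the sources toward the sinks.

A *chain* has junctions $s=v_0,\dots,v_N=t$. Consecutive junctions are joined by 16 two-edge paths, whose first edges form a block. A chain has $17N+1$ vertices, and every $s$–$t$ path in it uses an edge of each block.

*Vertex-disjoint paths.* For $k<16$, use a chain with $N=\Omega(n)$ together with $k-1$ separate source–sink edges.

For $k\ge16$, take $\lfloor n/k\rfloor\ge2$ layers of $k$ vertices, and join consecutive layers by a block $K_{k,k}$. The terminal sets are the first and last layers. Every planting is a solution, and every solution has at least $k$ edges in each block. Here $g=k$ and $N=(\lfloor n/k\rfloor-1)k\ge n/3$, so the error is $\Omega((n\log k)/\varepsilon)$.

*Edge-disjoint paths.* For $k<16$, use a chain with $N=\Omega(n)$ together with $k-1$ extra two-edge $s$–$t$ paths.

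For $k\ge16$, let $a=\lfloor\sqrt k/4\rfloor$ and $k_0=16a^2\in[k/4,k]$. Take $p$ layers, each made of $a$ groups of 16 vertices. Join every two groups in consecutive layers by a block $K_{16,16}$. Join $s$ to each vertex of the first layer by $a$ two-edge paths, and join the last layer to $t$ in the same way. Add $k-k_0$ extra two-edge $s$–$t$ paths.

In a planting together with $E\setminus F$, each layer vertex has $a$ incoming and $a$ outgoing edges, so there are $k$ edge-disjoint $s$–$t$ paths. Every solution has at least $k_0$ edges between each two consecutive layers, as required for $N=(p-1)k_0$. The graph has at most $2+2k+16ap$ vertices. Since $k\le n/4$, we can take $p-1=\Omega(n/\sqrt k)$, and then $N=\Omega(n\sqrt k)$.

*Steiner trees.* For $k\le n/2$, take a chain with $N=\Omega(n)$ and terminals $s$ and $t$, and attach the other $k-2$ terminals to $s$ as leaves. This gives error $\Omega(n/\varepsilon)$.

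For $k\ge32$, use the spanning tree gadget of [1]. Place $g=\lfloor k/2\rfloor$ terminals on a path, and join each of the other $N=\lceil k/2\rceil$ terminals to all of them by a block of $g$ edges. This gives error $\Omega((k\log k)/\varepsilon)$. For every $k$, the larger of the applicable bounds is $\Omega((n+k\log k)/\varepsilon)$. ◀

## Previous Work

**Releasing solutions.** Sealfon [17] introduced the model. He proved upper bounds of $O((n\log n)/\varepsilon)$ and lower bounds linear in $n$ for paths, matchings and spanning trees. The clipped graph, its $O(n/\varepsilon)$ distance guarantee, and the idea of exploiting a vertex order to prove that guarantee come from Aamand, Pagh and Retschmeier [1].

Imola, Pagh and Retschmeier [12] proved tight worst-case lower bounds of $\Omega(n\log(m/n)/\varepsilon)$ for trees and matchings. Their Theorem 6.1, which they attribute to ongoing work, gives error $O(r\log(\mathrm em/r)/\varepsilon)$ for any problem that outputs $r$ edges. It is the best earlier general bound we know for input perturbation, and it corresponds to the constant code $q_e=r/m$ in Lemma 7. Their attack with independent random binary weights is the closest precursor of the lower bound in Theorem 1. We know of no earlier tight bounds for the intermediate problems in Table 1.

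**Optimality of input perturbation.** Hladík and Tětek [11] showed that, for spanning trees, Laplace noise is optimal on every topology up to a factor $O(\log n)$. Theorem 1 covers all problems and loses only a constant factor, but it has an additive term that their result does not have. Pagh, Retschmeier, Wu and Zhang [16] treat input perturbation for spanning trees under the $\ell_\infty$ relation.

**Releasing values.** Values alone can be released more accurately by specialized mechanisms. See [3] for all-pairs distances, and [7] for distances and Steiner tree values when neighbors differ on a single edge. These mechanisms do not release the solutions.

**Borrowed ideas.** Counting selections under resampling resembles stability selection [15]. The use of duality to find a dominated mixture of solutions is in the spirit of Carr and Vempala [2]. Splitting each noise variable at a threshold, as in Lemma 7, goes back to Meilijson and Nádas [14]. The bound $r=O(n\sqrt k)$ for acyclic flows, and the span argument behind it, are known [8, 13]; Lemma 9 extends them from solution size to bias. Claim 11 is an exchange argument in the tradition of the lune property of Gilbert and Pollak [9].
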